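# Finite-Size Scaling of Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica theory predicts the learning curves of $\varepsilon$-insensitive Support Vector Regression (SVR) on Gaussian data, together with a phase transition at a critical load. We determine the limiting distribution of the errors through this transition. The generalization error, training error and number of support vectors equal their replica values at a random sample size, up to explicit Gaussian corrections. The result is uniform over all dimensions, covariances and positive ridge parameters. In the critical window it gives a non-Gaussian law, governed by an equation of state with one Gaussian coefficient. With $N$ features, the generalization error fluctuates there at order $N^{-1/4}$ for well-conditioned spectra, and small eigenvalues produce every exponent between $1/4$ and $1/2$. For tubes of width $N^{-1/2}$ we find a second critical law, a mixture of inverse chi-square distributions, which describes how the tube cuts off the double-descent peak.

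## I. Introduction

How precisely a continuous variable can be decoded from a noisy representation is a basic question in machine learning and neuroscience. SVR is a natural model for it, because errors inside a tube of size $\varepsilon$ are not penalized.

Canatar and Chung [1] studied SVR with $P$ samples and $N$ Gaussian features of arbitrary covariance. Their main result is a set of replica equations for the training and generalization errors as $P,N\to\infty$ at fixed load $P/N$. Without a ridge, the training error vanishes up to a critical load, the capacity.

These equations do not give the distribution of the errors over training sets. The question is hardest at capacity. There the learning curve can have infinite slope and the ridge no longer supplies curvature, so the fluctuations cannot be found by linearizing the errors about their typical values. We show that they can be found by linearizing the sample size instead.

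In Sec. III we state a limit law that holds uniformly, on both sides of the transition and inside it (Theorem 1). From it we obtain the critical exponents and scaling distributions (Theorem 2), and evaluate them for several data models.

In Sec. IV we let the tube shrink with $N$ and find the law that connects SVR to ridgeless regression (Theorem 3).

The proofs are in the appendices and do not use replicas.

## II. Background

One line of earlier work concerns typical values. Loureiro et al. [2] proved asymptotic formulas for ridge-penalized convex losses, and Ref. [1] shows that its equations follow from them. For isotropic features, Sifaou, Kammoun and Alouini [3] proved the feasibility threshold of hard SVR and its limiting risk strictly below the threshold. Dimension-free risk formulas for the square loss appear in [4]. Kim [5] relates double descent to jamming by the replica method, and observes numerically that the threshold differs between data sets.

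A second line concerns fluctuations. Central limit theorems are known for the risk of minimum-norm least squares [6], for linear functionals of smooth, uniformly convex estimators [7], and for cross-validation of ridge regression [8]. Gaussian windows for the probability of feasibility go back to Cover [9] and hold for general convex cones [10]. See [11] for scaling at the separability transition of margin classifiers. None of these works gives the law of the SVR errors in the critical window.

We use two existing ideas. Describing finite-size disorder by a sample-dependent critical point is familiar from random magnets [12]. Obtaining the density of an estimator from its optimality equations is classical [13], and the Kac–Rice formula was applied to high-dimensional empirical risks in [14, 15]. Our calculation needs the prefactor of this formula with vanishing relative error, including at capacity, where the prefactor degenerates.

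## III. Theoretical Framework

The training samples are independent, with $\psi^\mu\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, and labels $\bar y^\mu=w_*\cdot\psi^\mu+\sigma\xi_\mu$. The $\xi_\mu$ are independent standard normals. The jointly Gaussian model of [1] has this form, with $\sigma^2$ equal to its irreducible error $E_\infty$. The estimator is

$$
\hat w=\arg\min_w\ \frac12|w|^2+\frac1{2\lambda}\sum_{\mu=1}^P\big[|w\cdot\psi^\mu-\bar y^\mu|-\varepsilon\big]_+^2 .
$$

For $\lambda=0$ it is the least-norm minimizer of the sum. We follow three observables:

- the generalization error $\hat E=\sigma^2+|\Sigma^{1/2}(\hat w-w_*)|^2$;
- the total training loss $\hat L=\sum_\mu[|\hat w\cdot\psi^\mu-\bar y^\mu|-\varepsilon]_+^2$;
- the number $\hat k$ of support vectors, the samples whose residual has modulus at least $\varepsilon$.

We work in an eigenbasis of $\Sigma$, with eigenvalues $s_i$, and put $\theta=\Sigma^{1/2}w_*$.

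### A. The Replica Curve

Let $\varphi$ be the standard normal density. For $t>0$, let $f(t)=2\int_t^\infty\varphi$, and let $\omega>0$ have density $2\varphi(\omega+t)/f(t)$. Define

$$
g=\mathbb E\omega^2,\qquad g_4=\mathbb E\omega^4,\qquad \eta=-tf'(t)/f(t).
$$

For $\lambda>0$ we parametrize the learning curve by $\tau>0$. Put

$$
p_i=\frac{\tau s_i}{1+\tau s_i},\quad n=\lambda\tau+\sum_ip_i,\quad \gamma_r=\frac1n\sum_ip_i^r,\quad B_r=\sum_ip_i^r(1-p_i)^2\theta_i^2,
$$

and $\gamma=\gamma_2$. The replica equations of [1] read

$$
C\,(1-g(t)\gamma)=\sigma^2+B_0,\qquad C=\frac{\varepsilon^2}{t^2},\qquad \mathcal P=\frac n{f(t)},\qquad L=\frac{(\lambda\tau)^2gC}{n}.\tag{1}
$$

Here $C$, $L$ and $n$ are the predictions for $\hat E$, $\hat L$ and $\hat k$ at sample size $\mathcal P$. In the notation of [1], $t=\tilde\varepsilon$, $n=N\tilde\alpha$ and $n/\tau=\tilde\lambda$.

Set $\kappa=g\gamma_3+B_1/C$ and $D=2(1-\gamma)+g\eta\gamma$. Appendix A shows that (1) determines $t$ uniquely, and that $\tau\mapsto\mathcal P$ is a bijection of $(0,\infty)$ with

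$$
\zeta:=\frac{d\log\mathcal P}{d\log\tau}=\frac2D\Big[(1-\gamma)^2+\eta(\kappa-g\gamma^2)\Big]>0.\tag{2}
$$

We may therefore write $C[P]$, $L[P]$ and $n[P]$ for any real $P>0$.

### B. Fluctuations and Effective Sample Size

Fix $0<\delta<1$. Let $\mathcal C_\delta$ be the class of models with $\lambda,\sigma>0$ and

$$
\delta\le\varepsilon^2/\sigma^2\le1/\delta,\qquad|\theta|^2/\sigma^2\le1/\delta .
$$

There is no further condition on $N$, $\Sigma$, $\lambda$ or the load.

Evaluate all replica quantities at sample size $P$. Let $G_1,G_2,G_3,K$ be independent centered Gaussians with variances

$$
v_1=1-f,\qquad v_2=g_4-g^2-\frac{4g^2}{1+g},
$$

$$
v_3=\frac{g^2\gamma_4}2+\frac{gB_2}C-\frac{g\kappa^2}{1+g\gamma},\qquad v_K=\frac{(1+g)(1-\gamma)}{1+g\gamma}.
$$

Define

$$
X=\frac1{gD}\Big[G_2+(2-g\eta)G_3-\frac{g(1-g)}{1+g}K\Big],\qquad Y=G_3+g\gamma X,\qquad Z=K-\eta Y-G_1.\tag{3}
$$

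All these variances are bounded on $\mathcal C_\delta$.

**Theorem 1.** *There is a random sample size $\hat P$, determined by the model and the training set, with the following property. As $P\to\infty$, the bounded-Lipschitz distance between the law of*

$$
\sqrt{n[P]}\left(\log\frac P{\hat P},\ \ \frac12\log\frac{\hat L}{L[\hat P]},\ \ \frac12\log\frac{\hat E}{C[\hat P]},\ \ \log\frac{\hat k}{n[\hat P]}\right)\tag{4}
$$

*and the law of $(Z,X,Y,K)$ tends to zero, uniformly over $\mathcal C_\delta$.*

The variable $\hat P$ is constructed in Eq. (B4). On the event $\hat k\le1$, whose probability tends to zero, we set (4) to zero.

Where $\zeta$ is bounded below, the replica curve can be linearized. Then $\sqrt n\log(\hat E/C[P])$ is asymptotically the Gaussian $2Y-2Z(1-\gamma-\zeta)/(\eta\zeta)$. At capacity $\zeta\to0$ and the linearization fails, but Theorem 1 still applies.

### C. Model Capacity and Critical Scaling

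Now fix $\sigma,\varepsilon>0$, and let $N\to\infty$ with $|\theta|$ bounded. The critical point found in [1] is

$$
\varepsilon^2(1-g(t_c))=\sigma^2t_c^2,\qquad P_c=N/f(t_c),\qquad C_c=\varepsilon^2/t_c^2 .
$$

In the rest of this section, $f,g,g_4,\eta$ are evaluated at $t_c$. Put

$$
\bar e(\tau)=\frac1N\sum_i(1-p_i),\qquad 
\Omega(\tau)=\frac1N\sum_i(1-p_i-\bar e)^2+\frac{\bar e^2}{g\eta}+\frac{B_0}{gC_c}.
$$

We say that the models have *edge exponent* $\vartheta\in(1,2]$ if there are constants $A,A_1>0$ such that

$$
\tau\bar e\to A_1,\qquad \Omega/\bar e^{\,\vartheta}\to A\qquad\text{whenever }\bar e(\tau)\asymp N^{-1/(2\vartheta)}.\tag{5}
$$

This deterministic condition is checked for examples in Sec. III D.

**Theorem 2.** *Assume (5), allow $\lambda\ge0$, and suppose that*

$$
\sqrt N\log(P/P_c)\to T\in\mathbb R,\qquad A_1\lambda N^{1/(2\vartheta)-1/2}\to H\in[0,\infty).
$$

*Let $Z\sim\mathcal N(0,\,g_4/g^2-2-f)$, and let $M$ be the largest nonnegative root of*

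$$
AM^{\vartheta+1}+(T-Z)M=2H.\tag{6}
$$

*Then, jointly in distribution,*

$$
N^{\frac1{2\vartheta}}\Big(1-\frac{\hat E}{C_c}\Big)\to\frac{2M}\eta,\qquad 
N^{\frac1{2\vartheta}}\Big(1-\frac{\hat k}N\Big)\to M,\qquad 
\hat L\to\frac{gC_c}4\big(AM^\vartheta+T-Z\big)^2 .
$$

*If $\lambda=0$, then also $\mathbb P(\hat L=0)\to\mathbb P(Z>T)$.*

For $\vartheta=2$, Eq. (6) is the Curie–Weiss equation of state. The load acts as the temperature, the ridge acts as the field, and the training set shifts the critical temperature by $Z$.

Without a ridge, $M=([Z-T]_+/A)^{1/\vartheta}$ and $\hat L\to gC_c[T-Z]_+^2/4$. Both limits have an atom at zero. Reference [1] describes the transition as first order, with a generalization error that typically diverges. For fixed $\varepsilon>0$, the training loss in fact leaves zero quadratically and the generalization error stays finite.

### D. Analysis of Data Models

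*Well-conditioned spectra.* Suppose the $s_i$ stay in a compact subset of $(0,\infty)$. Suppose also that $N^{-1}\mathrm{Tr}\,\Sigma^{-1}\to A_1$, $N^{-1}\mathrm{Tr}\,\Sigma^{-2}\to A_2$ and $w_*^\top\Sigma^{-1}w_*\to A_3$. Since $1-p_i\sim1/(\tau s_i)$ uniformly in $i$, condition (5) holds with

$$
\vartheta=2,\qquad A=\frac{A_2}{A_1^2}-1+\frac1{g\eta}+\frac{A_3}{gC_cA_1^2}.
$$

The generalization error fluctuates at order $N^{-1/4}$, and $N-\hat k$ at order $N^{3/4}$.

*The toy model of [1].* The covariance has eigenvalue $s_\parallel>1$ along the coding direction and $s_\perp$ elsewhere, with $|w_*|=1/s_\parallel$. Thus

$$
A=\frac1{g\eta}+\frac{s_\perp^2}{gC_c\,s_\parallel^3}.
$$

Noise orthogonal to the coding direction does not move the capacity, but it reduces the critical fluctuations of the ridgeless generalization error.

*Many weak directions.* Take $s_i=(i/N)^{1/\vartheta}$ with $1<\vartheta<2$, and keep $w_*^\top\Sigma^{-1}w_*$ bounded. Riemann sums give $A_1=\vartheta/(\vartheta-1)$ and

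$$
\frac1N\sum_i(1-p_i)^2\sim\tau^{-\vartheta}\int_0^\infty\frac{dx}{(1+x^{1/\vartheta})^2}.
$$

Both $\bar e^2$ and $B_0$ are $O(\tau^{-2})$. So (5) holds with $A=\Gamma(1+\vartheta)\Gamma(2-\vartheta)/A_1^\vartheta$, and every fluctuation exponent in $(1/4,1/2)$ occurs.

## IV. Ridgeless Regression vs. Support Vector Regression

At $\varepsilon=0$ the double-descent peak has height of order $N$, while for fixed $\varepsilon>0$ it is finite. The crossover begins at $\varepsilon\asymp N^{-1/2}$. Define

$$
c_r=\int_0^\infty x^re^{-x^2/2}dx,\qquad b_r(\nu)=\frac1{r!}\int_0^\infty y^r\varphi(\nu+y)\,dy .
$$

Let $\chi_j$ denote a chi variable with $j$ degrees of freedom, with $\chi_j=0$ for $j\le0$.

**Theorem 3.** *Let $\lambda=0$ and $P=N+j$ for a fixed integer $j$. Fix $\sigma>0$, keep $|\theta|$ bounded, and keep the $s_i$ in a compact subset of $(0,\infty)$. Suppose that $(\varepsilon/\sigma)\sqrt{2N/\pi}\to\nu\in(0,\infty)$.*

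*(i) For each integer $r\ge\max(0,-j)$,*

$$
\mathbb P(\hat k=N-r)\to\pi_r:=2(r+1)\,c_{j+2r}\,b_{r+1}(\nu)\frac{\nu^{j+r}}{(j+r)!}.
$$

*Conditionally on this event, $N\sigma^2/\hat E\to\chi^2_{j+2r+1}$ in distribution.*

*(ii) We have $\sum_r\pi_r=\mathbb P(\chi_j\le\nu)$, and $\hat L/\sigma^2\to[\chi_j-\nu]_+^2$ in distribution. If $j\ge1$, then conditionally on $\hat L>0$, $N\sigma^2/\hat E\to\chi^2_{j+1}$ in distribution.*

As $\nu\to0$ this becomes the least-squares law $\chi^2_{|j|+1}$. On the feasible side, each sample strictly inside the tube and each unconstrained direction adds one degree of freedom to the chi-square variable, which lowers the peak.

## V. Discussion

The replica curve of [1] also governs the fluctuations of SVR, once it is read at a random sample size. The shift of the sample size is Gaussian throughout. The non-Gaussian laws at capacity arise because the curve is singular there, and the small eigenvalues of the representation determine the singularity.

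The results assume Gaussian data and a positive irreducible error. They concern one sample size at a time and give no rate of convergence. Tubes with $N^{-1/2}\ll\varepsilon/\sigma\ll1$ lie between Theorems 2 and 3 and are not covered.

## Appendix A: Problem Setup

Rescaling the labels, $w_*$ and $\varepsilon$, we take $\sigma=1$ from now on.

Integration by parts gives $\mathbb E[\omega(\omega+t)F(\omega)]=\mathbb E[F+\omega F']$ for polynomials $F$. Hence

$$
\mathbb E\,\omega(\omega+t)=1,\qquad 
\mathrm{Cov}\begin{pmatrix}\omega^2\\ \omega(\omega+t)\end{pmatrix}=\begin{pmatrix}g_4-g^2&2g\\2g&1+g\end{pmatrix}\succ0.\tag{A1}
$$

In particular $1-g=t\,\mathbb E\omega>0$. From $\mathbb E(\omega+t)=-f'/f$ and $(fg)'=-2f\,\mathbb E\omega$ we also get

$$
\eta=1+t^2-g,\qquad tg'=g\eta-2(1-g).\tag{A2}
$$

For $\gamma\in[0,1]$, the function $(1-g\gamma)/t^2$ has derivative $-D/t^3<0$, and it decreases from $\infty$ to $0$. Thus (1) determines $t$ as a smooth function of $(\gamma,B_0,\varepsilon)$. At fixed $\varepsilon$,

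$$
-D\,d\log t=g\,d\gamma+dB_0/C.\tag{A3}
$$

On $\mathcal C_\delta$ the triple $(\gamma,B_0,\varepsilon)$ stays in a compact set, so $t$ stays in a compact subset of $(0,\infty)$. Therefore $f$, $1-f$, $g$, $\eta$, $C$, $D$, $v_2$ and $n/\mathcal P$ are bounded above and below by positive constants depending only on $\delta$.

**Lemma 1.** *The map $\tau\mapsto\mathcal P$ is a bijection of $(0,\infty)$ satisfying (2). On $\mathcal C_\delta$,*

$$
\zeta\asymp(1-\gamma)^2+\kappa-g\gamma^2\gtrsim(1-\gamma)^2+B_1.\tag{A4}
$$

*The quantities $t,\gamma_2,\gamma_3,\gamma_4,B_0,B_1,B_2$ are uniformly continuous in $\log\mathcal P$, with a modulus depending only on $\delta$.*

*Proof.* A dot denotes $d/d\log\tau$. Since $\dot p_i=p_i(1-p_i)$,

$$
\dot n=\lambda\tau+\sum_ip_i(1-p_i)=n(1-\gamma),\qquad\dot\gamma=\gamma+\gamma^2-2\gamma_3,\qquad\dot B_0=-2B_1 .
$$

By (A3), $-D\,\dot t/t=g\gamma(1+\gamma)-2\kappa$. Substituting in $\zeta=1-\gamma+\eta\,\dot t/t$ gives the formula in (2).

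Cauchy–Schwarz and $\sum p_i\le n$ give $\gamma_3\ge\gamma^2$, so $\kappa-g\gamma^2\ge B_1/C$. As $\gamma<1$, this proves $\zeta>0$ and (A4). The range of $\mathcal P\asymp n$ is $(0,\infty)$ because $\lambda>0$.

For $r=2,3,4$, the expression for $\dot n$ gives $0\le1-\gamma_r\le r(1-\gamma)$ and $|\dot\gamma_r|\le r(1-\gamma)$. For $r=0,1,2$, differentiation gives $|\dot B_r|\le2B_1$. By (A4), the functions $(1-\gamma_r)^2$ and $B_r$ are uniformly Lipschitz in $\log\mathcal P$. Finally, $t$ is a uniformly continuous function of $\gamma$ and $B_0$. ∎

## Appendix B: Kac–Rice Calculation

### 1. Optimality conditions

Let $\Psi$ be the $P\times N$ matrix of whitened features, and put $u=\Sigma^{1/2}w-\theta$ and $E=1+|u|^2$. The residual vector is $\Psi u-\xi$. For a set $S$ of $k\ge1$ samples and signs $\varsigma\in\{\pm1\}^S$, consider the linear system

$$
\iota\,\Sigma^{-1}(u+\theta)+\Psi_S^\top d=0,\qquad \Psi_Su-\xi_S=\varepsilon\varsigma+\lambda d.\tag{B1}
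$$

We use it in three cases, in each of which it almost surely has a unique solution $(u,d)$:

- (a) $\iota=1$, $\lambda>0$;
- (b) $\iota=1$, $\lambda=0$, $k\le N$;
- (c) $\iota=0$, $\lambda=1$, $k>N$.

Call $(S,\varsigma)$ *admissible* if $\operatorname{sign}d=\varsigma$ and every residual outside $S$ has modulus less than $\varepsilon$. Given the solution of (B1), those residuals are independent $\mathcal N(0,E)$ variables. Almost surely none of them equals $\pm\varepsilon$.

By convexity, an admissible pair gives $\hat w$, and $S$ is its set of support vectors. Case (a) gives the estimator with ridge $\lambda$, and $\hat L=\lambda^2|d|^2$. Case (b) gives the ridgeless estimator with $\hat L=0$. Case (c) gives the ridgeless estimator with $\hat L=|d|^2>0$; the loss then has a unique minimizer because $\Psi_S$ has rank $N$.

Conversely, on $\{\hat k\ge1\}$ there is almost surely an admissible pair. In (a) and (c), take for $S$ the samples outside the tube. In (b), take a linearly independent set of samples carrying Lagrange multipliers. The pair is unique, since it is determined by $\hat w$.

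As $\lambda\downarrow0$, the solution $(u,d)$ of (a) converges to that of (b) if $k\le N$. If $k>N$, then $(u,\lambda d)$ converges to the solution of (c). Admissibility is an open condition. So, almost surely, $\hat E$ and $\hat L$ converge to their ridgeless values, and $\hat k$ eventually equals its ridgeless value. For the ridgeless estimator, $\hat L=0$ if and only if $\hat k\le N$.

### 2. The density of the solution

For $k\ge2$ put

$$
\rho=|d|,\quad m=\frac{\|d\|_1}\rho,\quad a=\frac{\iota\,\Sigma^{-1}(u+\theta)}\rho,\quad q=\frac{\varepsilon^2(k-m^2)}E,\quad\chi=\frac1E\Big(1-\frac q{k-1}\Big).
$$

For $I\subset\{1,\dots,N\}$ and $\ell=k-|I|\ge0$, define

$$
\Delta=\ell+|a_I|^2-\chi\Big[\ell|u_I|^2+|a_I|^2|u_I|^2-(a_I\cdot u_I)^2\Big].\tag{B2}
$$

**Lemma 2.** *In each of the three cases $\Delta\ge0$. The density of an admissible solution $(u,d)$, summed over all $S$ of size $k$, is*

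$$
\binom Pk\big(1-f(\varepsilon/\sqrt E)\big)^{P-k}\,
\frac{e^{-|a|^2/2}}{(2\pi\rho^2)^{N/2}}\,
\frac{\varphi(\varepsilon m+\lambda\rho+a\cdot u)\,e^{-q/2}}{(2\pi E)^{(k-1)/2}}
\sum_{|I|\le k}\frac{(k-1)!\,\lambda^\ell}{\ell!}\,\Delta\prod_{i\notin I}\frac\iota{s_i}.\tag{B3}
$$

*Proof.* We use Rice's formula [16, Theorem 6.2]. Let $F$ be a Gaussian $C^1$ map from an open subset of $\mathbb R^r$ to $\mathbb R^r$, nondegenerate at each point and almost surely without singular zeros. Then its zeros have intensity $p_{F(x)}(0)\,\mathbb E[|\det F'(x)|\mid F(x)=0]$, where $p_{F(x)}$ is the density of $F(x)$. We apply this to (B1) on the orthant $\operatorname{sign}d=\varsigma$. The first two factors of (B3) come from the choice of $S$ and from the samples outside $S$.

Rotate $\mathbb R^S$ so that $d$ lies along the first axis. The equations then say three things:

- the first row of $\Psi_S$ equals $-a$;
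- its noise variable equals $-(\varepsilon m+\lambda\rho+a\cdot u)$;
- the other residuals take prescribed values $\varrho_2,\dots,\varrho_k$, with $\sum\varrho_\mu^2=Eq$.

This gives the Gaussian factors. Under the conditioning, rows $2,\dots,k$ are independent. Row $\mu$ has second-moment matrix $\mathrm{Id}-\chi_\mu uu^\top$, where $\chi_\mu=(1-\varrho_\mu^2/E)/E$. The average of the $\chi_\mu$ is $\chi$.

By Cauchy–Binet, the absolute Jacobian of (B1) is

$$
\sum_{|I|=|J|}\lambda^{k-|J|}\det(\Psi_{J,I})^2\prod_{i\notin I}\frac\iota{s_i},
$$

where $J$ ranges over sets of rotated rows. For independent rows with second-moment matrices $M_\mu$, the expected squared determinant is the coefficient of $\prod x_\mu$ in $\det\sum x_\mu M_\mu$. Indeed, this holds for deterministic rows, and the coefficient is multilinear in the $M_\mu$.

Let $j=|I|$. Expand the rank-one terms and average over $J$. The $\binom{k-1}j$ sets without row 1 contribute, on average,

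$$
j!\,(1-\chi|u_I|^2).
$$

The $\binom{k-1}{j-1}$ sets with row 1 contribute, on average,

$$
(j-1)!\,\Big(|a_I|^2-\chi\big[|a_I|^2|u_I|^2-(a_I\cdot u_I)^2\big]\Big).
$$

The total is $(k-1)!\,\Delta/\ell!$. It is an expected sum of squares, so $\Delta\ge0$. ∎

### 3. Change to replica variables

Consider case (a). Define $\hat\tau$ as the solution of

$$
\frac{\tau E}\rho-\frac{\rho\,n(\tau)}\tau=\varepsilon m,\qquad\text{and put}\quad\hat\beta=\hat\tau/\rho,\quad\hat P=\mathcal P(\hat\tau).\tag{B4}
$$

Since $n(\tau)/\tau$ decreases, the left side increases from a negative value to infinity. So $\hat\tau$ is well defined.

For given $\tau,\beta>0$, introduce three independent reference variables: a standard Gaussian $h\in\mathbb R^N$, a Poisson variable $\ell$ of mean $\lambda\tau$, and a set $I$ containing each $i$ independently with probability $p_i$. Put

$$
u_i=\frac{p_ih_i}\beta-(1-p_i)\theta_i,\qquad a_i=h_i-\beta u_i=(1-p_i)(h_i+\beta\theta_i),\qquad k=\ell+|I|,
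$$

$$
V=h\cdot u-\frac1\beta\sum_ip_i,\qquad R=\frac n{\beta\sqrt E},\qquad q=\frac{k\varepsilon^2}E-(\beta\sqrt E-R)^2 .
$$

Define $E$, $\chi$ and $\Delta$ from these as before. Finally, let $\Pi_t(k,\cdot,\cdot)$ be the probability $\mathbb P(\mathrm{Bin}(P,f(t))=k)$ times the density of a sum of $k$ independent copies of $(\omega^2,\omega(\omega+t))$.

**Lemma 3.** *Let $\hat u=\Sigma^{1/2}\hat w-\theta$. For measurable $F\ge0$,*

$$
\mathbb E[F(\hat\tau,\hat\beta,\hat u,\hat k);\hat k\ge2]=\iint\mathbb E[\mathcal W\,F(\tau,\beta,u,k);\,2\le k\le P]\,\frac{d\tau}\tau\frac{d\beta}\beta,
$$

*where*

$$
\mathcal W=2R^3\Big(\beta E+\frac{n\gamma}\beta\Big)e^{-V^2/2}\,\frac{(k-1)!\,e^n}{n^k}\,\Pi_{\varepsilon/\sqrt E}(k,R^2,n)\,\Delta\ \ge0.\tag{B5}
$$

*Proof.* Let $\mathfrak m_k$ be the density of the $\ell^1$ norm under surface measure on the unit sphere of $\mathbb R^k$. Lebesgue measure in $d$ becomes $\rho^k\mathfrak m_k(m)\,dm\,d\log\rho$. At fixed $u$, Eq. (B4) gives

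$$
\varepsilon\,dm\,d\log\rho=(\beta E+n\gamma/\beta)\,d\log\tau\,d\log\beta .
$$

At fixed $(\tau,\beta)$, change variables from $u$ to $h=a+\beta u$. Then $dh=\rho^{-N}\det(\Sigma^{-1}+\tau)\,du$. The sum over $I$ in (B3) equals

$$
(k-1)!\,\tau^{-k}e^{\lambda\tau}\det(\Sigma^{-1}+\tau)\ \mathbb E_{I,\ell}[\Delta;\ \ell+|I|=k].
$$

Write $t_E=\varepsilon/\sqrt E$. Equation (B4) gives $t_Em=\beta\sqrt E-R$ and $\varepsilon m+\lambda\rho+a\cdot u=\beta+V$. Expanding the squares,

$$
|a|^2+(\beta+V)^2+q-2\lambda\tau=|h|^2+V^2+kt_E^2-R^2 .
$$

Also $n=R^2+t_ERm$. Polar coordinates in the definition of $\Pi$ therefore give

$$
\Pi_{t_E}(k,R^2,n)=\binom Pk(1-f(t_E))^{P-k}\,\frac{R^{k-3}\,\mathfrak m_k(m)}{2t_E(2\pi)^{k/2}}\,e^{R^2/2-n-kt_E^2/2}.
$$

Substituting these identities and $\rho/(\tau\sqrt E)=R/n$ in (B3) yields (B5). ∎

## Appendix C: Fluctuations About the Saddle Point

We prove Theorem 1. By compactness, it suffices to treat a sequence in $\mathcal C_\delta$ along which $P\to\infty$ and $\varepsilon,t,\gamma_r,B_r$, evaluated at $P$, converge.

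Write $n_*=n[P]$ and $\beta_0(\tau)=\sqrt{n/(gC)}$. In Lemma 3, change variables by

$$
\mathcal P(\tau)=Pe^{-z/\sqrt{n_*}},\qquad\beta=\beta_0(\tau)e^{-x/\sqrt{n_*}},\qquad\frac{d\tau}\tau\frac{d\beta}\beta=\frac{dz\,dx}{n_*\zeta(\tau)}.\tag{C1}
$$

Since $\hat L=(\lambda\hat\tau/\hat\beta)^2$ and $L=(\lambda\tau/\beta_0)^2$, the variables $z$ and $x$ are the first two coordinates of (4).

Until Step 4 we fix $(z,x)$ and evaluate replica quantities at the corresponding $\tau$. By Lemma 1, the parameters $t,\gamma_r,B_r$ have the same limits there as at $P$, and $n/n_*\to1$.

### 1. The reference variables

Put

$$
y_0=\frac{\sqrt n}{2C}\big(|u|^2-\mathbb E|u|^2\big),\qquad K_0=\frac{k-n}{\sqrt n}.
$$

The variables $y_0$, $V$ and $K_0$ are centered, and $K_0$ is independent of $(y_0,V)$. Direct computation gives, up to $o(1)$,

$$
\mathrm{Var}\,y_0=\frac{g^2\gamma_4}2+\frac{gB_2}C,\quad \mathrm{Var}\,V=C(1+g\gamma)-1,\quad \mathrm{Cov}(y_0,V)=\kappa\sqrt{gC},\quad\mathrm{Var}\,K_0=1-\gamma.\tag{C2}
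$$

Both $y_0$ and $V$ are diagonal quadratic polynomials in $h$, with quadratic coefficients $O(n^{-1/2})$. The variable $k$ is a sum of independent Bernoulli and Poisson variables. So every cumulant of $(y_0,V,K_0)$ of order at least three is $O(n^{-1/2})$. The triple converges to the Gaussian vector specified by (C2), which may be degenerate.

Let $\mathcal B$ be the event that $|y_0|$ and $|K_0|$ are at most a fixed constant. We have $\mathbb EE=1+B_0+g\gamma Ce^{2x/\sqrt{n_*}}$. Hence, uniformly on $\mathcal B$, the last two coordinates of (4) are $y+o(1)$ and $K_0+o(1)$, where $y=y_0+g\gamma x$. Conversely, bounding these two coordinates bounds $y_0$ and $K_0$.

### 2. The weight

We need a local limit theorem for $\Pi_t$, uniform for $t$ in a compact subset of $(0,\infty)$. For the binomial factor this is Stirling's formula.

For the density, consider $|\mathbb Ee^{i(x_1\omega+x_2\omega^2)}|$. It is $O(|x_2|^{-1/2})$ by van der Corput's lemma, and $O((1+|x_2|)/|x_1|)$ by integration by parts. It is therefore $O((|x_1|+|x_2|)^{-1/3})$, and its seventh power is integrable, uniformly in $t$. It is also continuous in $(t,x_1,x_2)$ and less than one away from $x_1=x_2=0$. Fourier inversion now gives the uniform local limit theorem for the continuous version of the density, with covariance (A1).

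On $\mathcal B$, Eq. (A2) gives, up to a uniform $o(1)$,

$$
\frac{k-Pf(t_E)}{\sqrt n}=K_0-z-\eta y,\qquad \frac{R^2-kg(t_E)}{\sqrt n}=2gx-(2-g\eta)y-gK_0,\qquad\frac{n-k}{\sqrt n}=-K_0 .
$$

Define

$$
\mathsf g_1=K_0-z-\eta y,\qquad \mathsf g_2=2gx-(2-g\eta)y+\frac{g(1-g)}{1+g}K_0,\tag{C3}
$$

and let $\varphi_v$ be the $\mathcal N(0,v)$ density. Conditioning on the second coordinate in (A1), we obtain

$$
n^{3/2}\Pi_{t_E}(k,R^2,n)=\varphi_{v_1}(\mathsf g_1)\varphi_{v_2}(\mathsf g_2)\varphi_{1+g}(K_0)+o(1).
$$

The other factors in (B5) satisfy

$$
R^2\sim ng,\qquad\beta E+\frac{n\gamma}\beta\sim(1+g\gamma)\sqrt{\frac{nC}g},\qquad\frac{(k-1)!\,e^n}{n^k}\sim\sqrt{\frac{2\pi}n}\,e^{K_0^2/2}.
$$

Consequently, uniformly on $\mathcal B$,

$$
\mathcal W=\Delta\,\big[2g\,\Theta\,\varphi_{v_1}(\mathsf g_1)\varphi_{v_2}(\mathsf g_2)+o(1)\big],\qquad
\Theta=(1+g\gamma)\sqrt{2\pi C}\,e^{(K_0^2-V^2)/2}\varphi_{1+g}(K_0).\tag{C4}
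$$

### 3. The determinant

The Jacobian in (C1) is singular when $\zeta\to0$. The next lemma shows that $\Delta$ cancels this singularity. Its error term is relative, and it needs no lower bound on $\zeta$.

**Lemma 4.** *We have $\mathbb E[|\Delta|;\mathcal B]=O(n\zeta)$. If $F_1(y_0,V,K_0)$ is bounded, Lipschitz and zero outside $\mathcal B$, then*

$$
\mathbb E[\Delta F_1]=\tfrac12\,n\zeta D\,\big(\mathbb EF_1+o(1)\big).
$$

*Proof.* Put

$$
Q_1=\lambda\tau+\sum_ip_ia_i^2,\qquad Q_2=\sum_ip_iu_i^2,\qquad Q_3=\sum_ip_ia_iu_i .
$$

At $\beta=\beta_0$ their means are

$$
\Lambda=n(1-2\gamma+\kappa/g),\qquad C\kappa,\qquad\beta_0C(g\gamma-\kappa).\tag{C5}
$$

Since $\Lambda=n[(1-\gamma)^2+(\kappa-g\gamma^2)/g]$, Eq. (A4) gives $\Lambda\asymp n\zeta$.

At the actual value $\beta=\beta_0(1+o(1))$,

$$
\mathbb EQ_1=\lambda\tau+\sum_ip_i(1-p_i)^2(1+\beta^2\theta_i^2)\sim\Lambda,\qquad 
\mathbb EQ_3=\frac1\beta\sum_ip_i^2(1-p_i)-\beta B_1 .
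$$

The two terms of $\mathbb EQ_3$ are $O(\sqrt n(1-\gamma))$ and $O(\sqrt{nB_1})$. By (A4) both are $O(\sqrt\Lambda)$. So $\mathbb EQ_3$ differs from its value in (C5) by $o(\sqrt\Lambda)$. Similarly, $\mathbb EQ_2=C\kappa+o(1)$. Gaussian moment calculations give

$$
\|Q_1\|_{L^2}\le\sqrt3\,\mathbb EQ_1,\qquad\mathrm{Var}\,Q_2=O(1/n),\qquad\mathrm{Var}\,Q_3\le2\,\mathbb EQ_1/\beta^2=O(\Lambda/n).\tag{C6}
$$

The bracket in (B2) lies between $0$ and $(\ell+|a_I|^2)|u|^2$. On $\mathcal B$, the norm $|u|$ is bounded and $q/k=t^2-(1-g)^2/g+o(1)$. By (A2),

$$
\chi=\chi_0+o(1),\qquad\chi_0=\frac{1-g\eta}{gC}.
$$

This proves the first assertion, and lets us replace $\chi$ by $\chi_0$ at a cost of $o(\Lambda)$.

Next we average over $(I,\ell)$. Write

$$
|a_I|^2|u_I|^2-(a_I\cdot u_I)^2=\sum_{i<i'\in I}(a_iu_{i'}-a_{i'}u_i)^2 .
$$

Each term of $\Delta$ now contains at most two of the factors $\ell$ and $\mathbf 1_{i\in I}$, none of them repeated. Weighting by $\mathbf 1_{i\in I}$ multiplies an expectation by $p_i$ and forces $i\in I$. Weighting by $\ell$ multiplies it by $\lambda\tau$ and replaces $\ell$ by $\ell+1$. These operations change $k$ by at most two, hence change $F_1$ by $O(n^{-1/2})$, and they leave $y_0$ unchanged. Therefore

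$$
\mathbb E[\Delta F_1]=\mathbb E\big[\big(Q_1(1-\chi_0Q_2)+\chi_0Q_3^2\big)F_1\big]+o(\Lambda).
$$

By (C6) and Cauchy–Schwarz, we may replace $Q_2$ and $Q_3$ by their values in (C5).

The variable $Q_1$ need not concentrate, but it decorrelates from $F_1$. The chain rule gives $\|\partial F_1/\partial h_i\|_{L^2}\lesssim\beta^{-1}+|\theta_i|$. By Gaussian integration by parts,

$$
|\mathrm{Cov}(Q_1,F_1)|=\Big|\sum_ip_i(1-p_i)^2\,\mathbb E\Big[(h_i+2\beta\theta_i)\frac{\partial F_1}{\partial h_i}\Big]\Big|\lesssim\frac{\mathbb EQ_1}\beta=o(\Lambda).
$$

So $Q_1$ may be replaced by $\Lambda$ as well. The remaining constant is

$$
\Lambda(1-\chi_0C\kappa)+\chi_0\frac{nC}g(g\gamma-\kappa)^2=n\big[(1-\gamma)^2+\eta(\kappa-g\gamma^2)\big]=\tfrac12n\zeta D .\qquad∎
$$

### 4. Combining all terms

Let $F\ge0$ be a compactly supported Lipschitz function of the vector (4). Apply Lemma 3 in the coordinates (C1). For each $(z,x)$, the limit of the integrand is given by (C4), Lemma 4 and Step 1. Fatou's lemma yields

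$$
\liminf\mathbb E[F;\hat k\ge2]\ \ge\ \mathbb E\Big[\Theta\iint gD\,\varphi_{v_1}(\mathsf g_1)\varphi_{v_2}(\mathsf g_2)\,F(z,x,y,K_0)\,dz\,dx\Big].\tag{C7}
$$

On the right, the parameters take their limiting values and $(y_0,V,K_0)$ is the Gaussian vector (C2). Two Gaussian integrals give

$$
\mathbb E\,e^{-V^2/2}=\big(C(1+g\gamma)\big)^{-1/2},\qquad\mathbb E\big[\sqrt{2\pi}\,e^{K_0^2/2}\varphi_{1+g}(K_0)\big]=(1+g\gamma)^{-1/2}.
$$

Hence $\mathbb E\Theta=1$. Under the law tilted by $\Theta$, the variables $y_0$ and $K_0$ are independent centered Gaussians with variances $v_3$ and $v_K$.

At fixed $(y_0,K_0)$, the affine map $(z,x)\mapsto(\mathsf g_1,\mathsf g_2)$ has absolute Jacobian $2g-(2-g\eta)g\gamma=gD$. Its inverse is (3), with $(G_1,G_2,G_3,K)=(\mathsf g_1,\mathsf g_2,y_0,K_0)$. So the right side of (C7) equals $\mathbb EF(Z,X,Y,K)$.

The lower bound is a probability law, so no mass is left for other regions. Letting $F$ increase to indicators of open sets shows that $\mathbb P(\hat k\ge2)\to1$ and, by the portmanteau theorem, that (4) converges weakly. This proves Theorem 1. ∎

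## Appendix D: The Critical Window

We prove Theorem 2, first for $\lambda>0$.

### 1. Expansion of the replica curve

Put $\bar\ell=\lambda\tau/N$ and $\mathsf v=N^{-1}\sum_i(1-p_i-\bar e)^2$. Suppose that $\bar\ell$ and $\Omega$ tend to zero. Then

$$
n/N=1-\bar e+\bar\ell,\qquad \gamma=\frac{(1-\bar e)^2+\mathsf v}{1-\bar e+\bar\ell}=1-\bar e+O(\bar\ell+\Omega).
$$

At $\gamma=1$ we have $D=g\eta$, so (A3) gives

$$
\log(t/t_c)=-\tfrac12\log(C/C_c)=\bar e/\eta+O(\bar\ell+\Omega).\tag{D1}
$$

Equation (1) can be rearranged as

$$
\mathcal P=\frac{n^2}{\sum_ip_i^2}\cdot\frac{1-(1+B_0)t^2/\varepsilon^2}{f(t)g(t)}.
$$

We take logarithms and discard terms that are $o(\bar\ell+\Omega)$. The first factor contributes $\log N+2\bar\ell-\mathsf v$, and the term $B_0$ contributes $-B_0/(gC_c)$.

What remains is $\log[(1-t^2/\varepsilon^2)/(fg)]$, which equals $-\log f(t_c)$ at $t_c$. By (A2), its derivative in $\log t$ is $2/g-2/(1-t^2/\varepsilon^2)$. This vanishes at $t_c$, where the second derivative is $-2\eta/g$. Using (D1),

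$$
\log(\mathcal P/P_c)=2\bar\ell-\Omega+o(\bar\ell+\Omega).\tag{D2}
$$

### 2. Inversion

Let $P'$ be any sequence with $\sqrt N\log(P'/P_c)\to T'$. Let $M(T')$ be the largest nonnegative root of $AM^{\vartheta+1}+T'M=2H$. We claim that at sample size $P'$, with $M=M(T')$,

$$
N^{1/(2\vartheta)}\bar e\to M,\qquad\sqrt N\,\Omega\to AM^\vartheta,\qquad\sqrt N\,\bar\ell\to\tfrac12(AM^\vartheta+T').\tag{D3}
$$

For fixed $x>0$, choose $\tau_x$ with $\bar e=xN^{-1/(2\vartheta)}$. By (5) and (D2),

$$
\sqrt N\log(\mathcal P(\tau_x)/P_c)\to2H/x-Ax^\vartheta .
$$

The limit is strictly decreasing in $x$, and $\mathcal P$ is increasing in $\tau$. This proves the first limit in (D3). If $M>0$, the other two follow from (5).

If $M=0$, then $H=0$ and $T'\ge0$. The function $\Omega$ is comparable to $N^{-1}\sum_i(1-p_i)^2+B_0$, which decreases in $\tau$. So $\sqrt N\,\Omega\to0$ along any sequence $\tau$ that eventually exceeds every $\tau_x$. This applies at $P'$. It also applies to the sequence defined by $\sqrt N\,\bar\ell=y$, for any fixed $y>0$. Along that sequence, (D2) gives $\sqrt N\log(\mathcal P/P_c)\to2y$. Monotonicity of $\mathcal P$ now gives $\sqrt N\,\bar\ell\to T'/2$ at $P'$, which completes (D3).

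Since $\vartheta>1$, Eqs. (1), (D1) and (D3) imply

$$
N^{\frac1{2\vartheta}}\Big(1-\frac{C[P']}{C_c}\Big)\to\frac{2M}\eta,\qquad N^{\frac1{2\vartheta}}\Big(1-\frac{n[P']}N\Big)\to M,\qquad L[P']\to\frac{gC_c}4(AM^\vartheta+T')^2.\tag{D4}
$$

### 3. The random sample size

Taking $P'=P$ shows that $\gamma_r\to1$, $B_r\to0$ and $t\to t_c$. In this limit, (3) has

$$
K=0,\qquad v_3=\frac{g^2}2-\frac{g^3}{1+g},\qquad Z=-G_1-\frac{G_2+2G_3}g .
$$

Thus $\mathrm{Var}\,Z=g_4/g^2-2-f$, and this is at least $v_1>0$.

By Theorem 1, $\sqrt N\log(\hat P/P_c)\to T-Z$ in distribution. The three observables equal their replica values at $\hat P$ up to relative errors $O_{\mathbb P}(N^{-1/2})$. Since (D4) holds along every sequence $P'$, the extended continuous mapping theorem gives the stated joint limit.

### 4. Ridgeless limit

Let $\lambda=0$. By Appendix B 1, we can choose $0<\lambda_N\le1/\mathrm{Tr}\,\Sigma^{-1}$, with $H=0$, so small that the following holds with probability tending to one. Passing to ridge $\lambda_N$ leaves $\hat k$ unchanged and moves $\hat E$ and $\hat L$ by at most $1/N$. The joint limit therefore carries over.

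It remains to decide when $\hat k\le N$. Realize the convergence in Theorem 1 almost surely, by Skorokhod's representation. If $Z>T$, then $M>0$, so eventually $\hat k<N$. If $Z<T$, then at $\hat P$,

$$
\lambda_N\tau/\sqrt N\to(T-Z)/2>0,\qquad N\bar e\le\mathrm{Tr}\,\Sigma^{-1}/\tau\le1/(\lambda_N\tau)\to0 .
$$

Also $\hat k-n[\hat P]=o(\sqrt N)$, because $K=0$. So eventually $\hat k>N$. Hence $\mathbb P(\hat L=0)=\mathbb P(\hat k\le N)\to\mathbb P(Z>T)$. ∎

## Appendix E: Narrow Tubes

We prove Theorem 3 from cases (b) and (c) of Lemma 2.

Fix $k-N$ and write $i=P-k\ge0$. Use polar coordinates for both $u$ and $d$, and fix $x=\sqrt N/|u|$. The limits below hold in probability over independent uniform directions. We have $N/E\to x^2$, $\varepsilon m\to\nu$, $q=O(1/N)$ and

$$
\binom Pk\big(1-f(\varepsilon/\sqrt E)\big)^{i}\to\frac{(\nu x)^i}{i!},\qquad \frac{|u|^N}{E^{(k-1)/2}}\sim\Big(\frac{\sqrt N}x\Big)^{N-k+1}e^{-x^2/2}.
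$$

The duplication formula for the gamma function gives

$$
\frac{|\mathbb S^{N-1}|\,|\mathbb S^{k-1}|\,(k-1)!}{(2\pi)^{(N+k-1)/2}}=2^{(k+3-N)/2}\,\frac{\Gamma((k+1)/2)}{\Gamma(N/2)}\sim2N^{(k+1-N)/2}.
$$

**Zero training loss.** Let $k=N-r$, so that $i=j+r$. Fix $y=|u|^2\,\mathrm{Tr}\,\Sigma^{-1}/(N\rho)$. Then $|a|^2=O(1/N)$ and $a\cdot u\to y$. Only sets with $|I|=k$ contribute to (B3), and

$$
\rho^{-r}\sum_{|I|=k}\ \prod_{l\notin I}s_l^{-1}\to\frac{(x^2y)^r}{r!}.
$$

Draw $I$ with probability proportional to this product, independently of the directions. Its complement has fixed size, so $|u_{I^c}|=O_{\mathbb P}(1)$. It follows that $1-\chi|u_I|^2=O_{\mathbb P}(1/N)$, $a_I\cdot u_I\to y$ and $N\Delta\to x^2y^2$. By Fatou's lemma, the density in $(x,y)$ has lower limit at least

$$
2\,\frac{\nu^i}{i!\,r!}\,x^{i+r}e^{-x^2/2}\,y^{r+1}\varphi(\nu+y).\tag{E1}
$$

This function has mass $\pi_r$, and its normalized $x$-marginal is the law of $\chi_{j+2r+1}$.

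**Positive training loss.** Let $k=N+\ell$ with $1\le\ell\le j$, and fix $y=\rho$, so that $\hat L=y^2$. Now $a=0$, only the full set $I$ contributes, and $N\Delta=N\ell(1-\chi|u|^2)\to\ell x^2$. The density has lower limit at least

$$
2\,\frac{\nu^{j-\ell}\,y^{\ell-1}}{(j-\ell)!\,(\ell-1)!}\,x^je^{-x^2/2}\varphi(\nu+y).
$$

Summing over $\ell$ gives

$$
\frac2{(j-1)!}\,x^je^{-x^2/2}\,(\nu+y)^{j-1}\varphi(\nu+y).\tag{E2}
$$

We have $2c_rc_{r+1}=\sqrt{2\pi}\,r!$. So (E2) is the density of $\chi_{j+1}$ at $x$ times the density of $\chi_j$ at $\nu+y$, and its mass is $\mathbb P(\chi_j>\nu)$.

**Total mass.** It remains to show that $\sum_r\pi_r=\mathbb P(\chi_j\le\nu)$. Put $b_{-1}=\varphi(\nu)$. Integration by parts gives

$$
b_{r+1}'=-b_r,\qquad(r+1)b_{r+1}+\nu b_r=b_{r-1},\qquad c_{r+2}=(r+1)c_r .
$$

These identities imply

$$
\frac{d\pi_r}{d\nu}=U_r-U_{r+1},\qquad U_r=2c_{j+2r}\,b_{r-1}\frac{\nu^{j+r-1}}{(j+r-1)!},
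$$

with $U_r=0$ when $j+r=0$. Locally uniformly in $\nu$, both $\pi_r$ and $U_r$ are $O(c^r/\sqrt{r!})$ for some constant $c$. We may therefore differentiate the series term by term, and the result telescopes.

For $j\ge1$, the derivative of $\sum_r\pi_r$ is $U_0$, which is the density of $\chi_j$, and the sum vanishes at $\nu=0$. For $j\le0$, the derivative is zero, and at $\nu=0$ the sum equals $2c_{|j|}c_{|j|+1}/(\sqrt{2\pi}\,|j|!)=1$.

The lower bounds (E1) and (E2) thus have total mass one. As in Appendix C, they are the limiting law, and Theorem 3 follows. ∎
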